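\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\hRNN}[1]{\mathcal{H}_{\mathrm{RNN}}(#1)}
\newcommand{\params}{\#\mathrm{params}}
\DeclareMathOperator{\adj}{adj}

\title{On the Depth Hierarchy of Linear RNNs: A Short Proof}
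\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stacking linear layers of a fixed width adds nothing to a feedforward network. Recurrent neural networks (RNNs) behave differently: by a theorem of Lizaire, Rizvi-Martel, Dupuis and Rabusseau, every additional layer strictly enlarges the class of functions computed by linear RNNs of hidden size at least two. The original argument determines exactly how long a network can delay its input, through an analysis of information flow. Here, we show that this quantity need not be determined. A finite-dimensional state allows only bounded delays, so some network of the given depth has the longest one, and an extra layer makes it one step longer. The only fact used is that an injective affine map cannot lower dimension. In a separate argument, we recover the exact delay from Cramer's rule, and with it the companion theorem on parameter efficiency.
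\end{abstract}

\section{Introduction}
In feedforward networks, the power of depth comes from the activations, since a product of matrices is again a matrix. A recurrent layer, however, also carries a state from one time step to the next. Adding such a layer gives the network more room to store its past, even when every operation is linear.

\citet{lizaire2026depth} turned this intuition into a strict hierarchy. Their main theorem says that, at any hidden size $n>1$, linear RNNs with $L+1$ layers compute strictly more functions than those with $L$ layers. They consider the task of repeating the input after a lag of $p$ steps, and argue that depth $L$ suffices exactly when $p\leq L(n-1)$. One direction is a shift-register construction. The other, which is most of the work, routes each input along a path in the unrolled network, bounds the flow entering the hidden states, and averages these bounds over a long time horizon. It takes each input to occupy a neuron of its own along its path, and treats encodings spread over several neurons only in an informal footnote.

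In this work, we observe that the hierarchy does not require matching upper and lower bounds. We build the deeper network on top of a best network of depth $L$, without knowing what that network is or how well it performs. All that remains is to check that a best network exists.

Our contributions are the following:
\begin{itemize}
\item We prove the depth hierarchy (Theorem~\ref{thm:main}) in three short paragraphs, with no auxiliary lemma. The proof covers every hidden size $n>1$, depth and input dimension, and arbitrary weights, biases and initial states.
\item Independently, we obtain the exact threshold $L(n-1)$ from one polynomial identity, with no assumption on how inputs are encoded (Proposition~\ref{prop:lag}). The parameter-efficiency theorem of \citet{lizaire2026depth} then follows from a single factorization (Theorem~\ref{thm:params}).
\end{itemize}

\paragraph{Related work}
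The three statements proved here, and the use of delays to separate depths, are due to \citet[Theorems 1 and 2, Lemmas 2 and 3]{lizaire2026depth}. Our contribution lies in the proofs. The closest earlier result is Theorem~4.1 of \citet{bao2025effect}, on linear state-space models with stable, complex diagonal transition matrices: $L$ layers of width $n$ represent every single-layer model of width $L(n-1)+1$, but not every one of width $L(n-1)+2$. This separates consecutive depths in that setting, again through a sharp threshold, which is obtained from explicit expansions of the convolution kernel.

That memory is limited by the size of the state is a classical principle of linear systems theory \citep{kailath1980linear}. Versions of it for recurrent networks include the memory capacity bound of \citet{jaeger2002short}, the counting bound for copying of \citet{jelassi2024repeat}, and the approximation bound for delays of \citet{francois2025uncertainty}. Our dimension count is an instance of this principle. Alone, it gives only $p\leq nL$, which does not exclude the lag $(L+1)(n-1)$ once $L\geq n-1$. The choice of a best network is what makes it sufficient. That step is akin to the familiar argument that equality of two consecutive levels collapses an entire hierarchy \citep{stockmeyer1976polynomial}. Finally, the proof of Proposition~\ref{prop:lag} uses the textbook adjugate formula for a transfer function \citep{kailath1980linear}. None of the results cited above is assumed in our proofs.

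\section{Preliminaries}
We first fix notation and recall the model of \citet{lizaire2026depth}.

\paragraph{Notation}
Vectors and matrices are written in bold, and $[L]=\{1,\dots,L\}$. The $i$th standard basis vector is $\eb_i$, its dimension being given by the context. Inputs $\xb_1,\xb_2,\dots$ lie in $\R^d$ for a fixed $d\geq1$. We write $x_t=(\xb_t)_1$ for the first coordinate of $\xb_t$, and set $x_t=0$ for $t\leq0$.

\paragraph{Models}
All networks in this paper have identity activations.

\begin{definition}[Linear RNN]
A linear RNN of hidden size $n$ and depth $L$ has, in each layer $l\in[L]$, an initial state $\hb_0^{(l)}\in\R^n$, a bias $\bb^{(l)}\in\R^n$ and real matrices $\Ub^{(l)},\Vb^{(l)}$. The matrix $\Ub^{(1)}$ is $n\times d$ and all others are $n\times n$. Starting from $\hb_t^{(0)}=\xb_t$, the network computes
\begin{equation}\label{eq:rnn}
\hb_t^{(l)}=\Vb^{(l)}\hb_{t-1}^{(l)}+\Ub^{(l)}\hb_t^{(l-1)}+\bb^{(l)}
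\qquad (t\geq1,\ l\in[L]).
\end{equation}
Its output at time $t$ is $\hb_t^{(L)}$.
\end{definition}

\section{Theoretical Results}
Networks are compared through the functions they compute, and we measure their memory by a property of those functions.

\begin{definition}
The class $\hRNN{n,L}$ consists of the maps $(\xb_1,\dots,\xb_T)\mapsto(\hb_1^{(L)},\dots,\hb_T^{(L)})$, defined on sequences of every length $T$, that are computed by linear RNNs of hidden size $n$ and depth $L$. For an integer $p\geq0$, such a map, or a network computing it, \emph{has lag $p$} if $(\hb_t^{(L)})_1=x_{t-p}$ for all inputs and all $t\geq1$.
\end{definition}

\subsection{Depth in Linear RNNs: One More Layer, One More Step of Memory}
We start with the main theorem of \citet{lizaire2026depth}.

\begin{theorem}\label{thm:main}
If $n>1$ and $L\geq1$, then $\hRNN{n,L}\subsetneq\hRNN{n,L+1}$.
\end{theorem}

The hypothesis $n>1$ enters our proof at one point. A layer uses two neurons to delay a signal: one receives the current value while the other outputs the previous one.

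\paragraph{Sketch of proof}
An identity layer gives the inclusion. A network with lag $p$ must hold $p$ arbitrary real numbers in its $nL$ neurons, so $p\leq nL$. Hence there is a largest lag at depth $L$. Placing a one-step delay on top of a network that attains it produces a lag that no network of depth $L$ has. Appendix~\ref{apx:main} gives the full proof.

\subsection{Exact Memory: Counting Degrees and Parameters}
The results of this section play no part in the proof of Theorem~\ref{thm:main}. They recover the quantitative information in the original analysis. To compare different hidden sizes, we allow a linear readout: a network \emph{copies with lag $p$} if there is a vector $\wb$ such that $\wb^\top\hb_t^{(L)}=x_{t-p}$ for all inputs and all $t\geq1$.

\begin{proposition}\label{prop:lag}
Let $n,L\geq1$ and $p\geq0$. Some linear RNN of hidden size $n$ and depth $L$ copies with lag $p$ if and only if $p\leq L(n-1)$. In that case, one can take $\wb=\eb_1$.
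\end{proposition}

\paragraph{Sketch of proof}
A shift register on $n$ neurons delays a signal by any number of steps up to $n-1$. Conversely, by Cramer's rule, the transfer function of a layer has a numerator of degree at most $n-1$. The numerator for $L$ layers thus has degree at most $L(n-1)$, and for a network that copies with lag $p$ it is a nonzero multiple of $z^p$. See Appendix~\ref{apx:lag}.

\medskip
For $d=1$, the weights and biases of a network comprise
\[
\params(n,L)=(2L-1)n^2+(L+1)n
\]
numbers. Lag therefore has a linear cost when obtained from depth, and a quadratic cost when obtained from width.

\begin{theorem}\label{thm:params}
Let $d=1$, $n\geq4$, $L\geq1$ and $p=L(n-1)$. Some $f\in\hRNN{n,L}$ has lag $p$. If a linear RNN of hidden size $\tilde n$ and depth $\tilde L<L$ copies with lag $p$, and in particular if it computes $f$, then $\params(\tilde n,\tilde L)>\params(n,L)$.
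\end{theorem}

\paragraph{Sketch of proof}
Proposition~\ref{prop:lag} forces $\tilde n\geq p/\tilde L+1$. At this value, the difference between the two parameter counts is a product of two positive factors. See Appendix~\ref{apx:params}.

\section{Conclusion}
The depth hierarchy of linear RNNs follows from two facts: lags are bounded at each depth, and one more layer extends any lag. The exact value of the largest lag is needed only for counting parameters, and Cramer's rule supplies it. We have not revisited the results of \citet{lizaire2026depth} on second-order networks. Since the proof of Theorem~\ref{thm:main} asks so little of the architecture, it is natural to ask whether it can be adapted to gated models, where an exact one-step delay may not be available.

\clearpage
\appendix
\begin{center}
{\Large\bfseries Supplementary Materials}
\end{center}

\section{Proofs of theoretical results}

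\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:main}
\begin{theorem*}
If $n>1$ and $L\geq1$, then $\hRNN{n,L}\subsetneq\hRNN{n,L+1}$.
\end{theorem*}

\begin{proof}
Every layer we construct has zero bias and zero initial state.

\medskip\noindent\textbf{Inclusion:}
Appending a layer with $\Ub=\Ib$ and $\Vb=\zero$ leaves the output unchanged.

\medskip\noindent\textbf{Strict inclusion:}
We first show that there is a largest lag among the functions in $\hRNN{n,L}$. Lag $0$ occurs: take $\Ub^{(l)}=\eb_1\eb_1^\top$ and $\Vb^{(l)}=\zero$ in every layer. Now consider any network of hidden size $n$ and depth $L$ with lag $p\geq1$. For $\ab\in\R^p$, feed it $a_1\eb_1,\dots,a_p\eb_1$, followed by $p$ zero vectors. By Eq.~\eqref{eq:rnn}, the state $(\hb_p^{(1)},\dots,\hb_p^{(L)})\in\R^{nL}$ is an affine function of $\ab$. This state determines the next $p$ outputs, whose first coordinates are $a_1,\dots,a_p$. The affine function is therefore injective, so $p\leq nL$.

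Choose a network of hidden size $n$ and depth $L$ whose lag $p$ is largest, and append a layer with $\Ub=\eb_2\eb_1^\top$ and $\Vb=\eb_1\eb_2^\top$. The new output $\gb_t=\hb_t^{(L+1)}$ satisfies $(\gb_t)_2=x_{t-p}$ for all $t\geq0$, both sides being zero at $t=0$. Hence
\[
(\gb_t)_1=(\gb_{t-1})_2=x_{t-(p+1)}\qquad\text{for all }t\geq1.
\]
This function in $\hRNN{n,L+1}$ has lag $p+1$, so by the choice of $p$ it is not in $\hRNN{n,L}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lag}}\label{apx:lag}
\begin{proposition*}
Let $n,L\geq1$ and $p\geq0$. Some linear RNN of hidden size $n$ and depth $L$ copies with lag $p$ if and only if $p\leq L(n-1)$. In that case, one can take $\wb=\eb_1$.
\end{proposition*}

\begin{proof}
\textbf{Construction:}
We use shift registers, as do \citet{lizaire2026depth}. Write $p=q_1+\dots+q_L$ with integers $0\leq q_l\leq n-1$. Take zero biases and initial states, $\Ub^{(l)}=\eb_{q_l+1}\eb_1^\top$ and $\Vb^{(l)}=\sum_{i=1}^{n-1}\eb_i\eb_{i+1}^\top$. Then $\eb_1^\top(\Vb^{(l)})^k\Ub^{(l)}$ equals $\eb_1^\top$ for $k=q_l$ and vanishes for every other $k\geq0$. Layer $l$ thus delays the first coordinate by $q_l$ steps, and the network has lag $p$.

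\medskip\noindent\textbf{Upper bound:}
Suppose that a network copies with lag $p$ using the readout $\wb$. Let $\rb_t^{(l)}$ be the value of $\hb_t^{(l)}$ on the input $(\eb_1,\zero,\zero,\dots)$ minus its value on the zero input. These differences obey Eq.~\eqref{eq:rnn} with zero biases and zero initial states. Define the formal power series $\gb_l(z)=\sum_{t\geq1}\rb_t^{(l)}z^{t-1}$ and the matrices $\Mb_l=\Ib-z\Vb^{(l)}$. Then
\[
\gb_0=\eb_1,\qquad \Mb_l\,\gb_l=\Ub^{(l)}\gb_{l-1}\quad(l\in[L]),\qquad \wb^\top\gb_L=z^p.
\]
Multiplying the middle equation by the adjugate of $\Mb_l$ gives $\det(\Mb_l)\,\gb_l=\adj(\Mb_l)\Ub^{(l)}\gb_{l-1}$. Applying this for $l=L,\dots,1$, we obtain
\[
z^p\prod_{l=1}^L\det(\Mb_l)=\wb^\top\adj(\Mb_L)\Ub^{(L)}\cdots\adj(\Mb_1)\Ub^{(1)}\eb_1 .
\]
Each determinant has constant term $1$, so $z^p$ has coefficient $1$ on the left. The entries of $\adj(\Mb_l)$ are signed minors of $\Mb_l$ of order $n-1$, so the right side is a polynomial of degree at most $L(n-1)$. Therefore $p\leq L(n-1)$.
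\end{proof}

\subsection{Proof of Theorem~\ref{thm:params}}\label{apx:params}
\begin{theorem*}
Let $d=1$, $n\geq4$, $L\geq1$ and $p=L(n-1)$. Some $f\in\hRNN{n,L}$ has lag $p$. If a linear RNN of hidden size $\tilde n$ and depth $\tilde L<L$ copies with lag $p$, and in particular if it computes $f$, then $\params(\tilde n,\tilde L)>\params(n,L)$.
\end{theorem*}

\begin{proof}
Proposition~\ref{prop:lag} provides $f$. Given a shallower network that copies with lag $p$, we have $L>\tilde L\geq1$. Put $m=n-1$ and $\mu=p/\tilde L$, so that $3\leq m<\mu\leq p$. The same proposition gives $\tilde n\geq\mu+1$. Extend the formula for $\params$ to real arguments and define, for $u>0$,
\[
P(u)=\params(u+1,\,p/u)=2pu+5p+\frac{3p}{u}-u^2-u .
\]
Then $\params(n,L)=P(m)$. Since the count increases with the hidden size, $\params(\tilde n,\tilde L)\geq P(\mu)$. Finally,
\[
P(\mu)-P(m)=(\mu-m)\Bigl(2p-\mu-m-1-\frac{3\tilde L}{m}\Bigr).
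\]
The first factor is positive. As $\mu\leq p$ and $3\tilde L/m\leq L-1$, the second is at least $p-m-L=(L-1)(m-1)-1\geq1$.
\end{proof}

\end{document}
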